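# A Sharp Trade-off for Cardinality-Penalized Radiation Therapy on a Layered Phantom

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how few healthy voxels can be overdosed in the cardinality minimization model for radiation therapy of Ahn, Gangammanavar, and Troxell. Our setting is an idealized planar, laterally periodic phantom, with straight unattenuated beamlets of width $1/N$ and a tolerance dose below the prescription. Among plans whose root-mean-square tumor error is at most a small $\eta$, the least overdosed fraction has order $1/(1+\eta^2\log N)$. For fixed penalty parameters, the model and both of its continuous approximations therefore have optimal value of order $(\log N)^{-1/2}$ per voxel. The plans attaining this order are averages of Perron trees. The matching lower bound comes from a new projection inequality. It replaces the factor $\log N$ in Córdoba's Kakeya argument by $1+\eta^2\log N$ when the projections in an interval of directions are $\eta$-close to uniform.

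## 1 Introduction

We consider the cardinality minimization problem (CMP) proposed in [1] for intensity-modulated radiation therapy (IMRT). With the prescription normalized to one, it reads

$$\min_{0\le \mathbf y\le\bar y}\ E(\mathbf y)+\lambda V(\mathbf y),\qquad E=\frac1{|\mathcal T|}\sum_{v\in\mathcal T}(x_v-1)^2,\quad V=\frac{\#\{v\in\mathcal H:x_v>\tau\}}{|\mathcal H|}.\tag{1}$$

The vector $\mathbf y$ holds the beamlet intensities, and $x_v=\sum_Bd_{vB}y_B$ is the dose in voxel $v$. The sets $\mathcal T$ and $\mathcal H$ contain the tumor voxels and the voxels of the organs at risk.

The Direct-DC approximation of [1], a difference-of-convex program, replaces $V$ by

$$V_\varepsilon=\frac1{|\mathcal H|}\sum_{v\in\mathcal H}\min\{(x_v-\tau)_+/\varepsilon,\,1\}.\tag{2}$$

The other approximation in [1], MPCC-DC, penalizes a complementarity constraint with a parameter $\gamma>\lambda$. Minimizing over its auxiliary variables gives (2) with $\varepsilon=\lambda/\gamma$. The analysis in [1] gives conditions under which such approximations recover local minimizers of a CMP. We ask what any method could achieve, including a global solver with very fine beamlets.

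This is a question of Kakeya type. Davies [7] showed that a planar measurable set can be covered by lines without increasing its area; see [9, 3] for extensions. At width $1/N$, Perron trees compress a family of tubes by a factor of order $\log N$ [16, 11], and Córdoba's $L^2$ argument [5] shows that this is the limit. For (1), that argument gives a lower bound of order $1/\log N$. It uses only that the tumor dose is bounded, whereas (1) asks for a nearly constant dose. We show that the difference changes the exponent.

### 1.1 Motivating application

The experiments in [1] show a trade-off between tumor precision and the number of overdosed voxels. They also show that the cardinality penalty produces no more violations than a one-sided quadratic penalty, but larger ones on average. Both observations suggest a simple mechanism: dose that must cross an organ is cheaper when it is concentrated on a small set.

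We isolate this mechanism in a phantom where every beam crosses every layer. Earlier studies of IMRT address local minima under dose-volume constraints [8], algorithms for such constraints [12], and the useful number of beams [2]. We are not aware of an earlier determination of this trade-off.

### 1.2 Contribution

The results on planning concern the phantom of §3.1, with fixed $0\le\tau<1$ and large $N$.

1. *A projection inequality.* Suppose a probability measure on lines has density at most $N$ and gives a dose within $\eta$ of uniform, in $L^2$, on a periodic layer. Theorem 2.8 shows that only $O(1/\log M)$ of the dose in the neighboring layers is delivered at levels above $M(1+\eta^2\log N)$.

2. *The optimal trade-off.* For $0\le\eta\le(1-\tau)/2$, Theorem 3.3 gives
$$\min\{V(\mathbf y):E(\mathbf y)\le\eta^2\}\asymp\frac1{1+\eta^2\log N}.$$
In particular, an exact tumor dose forces a fixed fraction of the organs to be overdosed, however fine the beamlets are.

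3. *Limits of the formulations.* For fixed penalty parameters, (1) and both approximations have optimal value of order $(\log N)^{-1/2}$. The worst local minimizer of (1) loses a factor of exactly the order $\sqrt{\log N}$ (Corollary 3.4).

The work closest to the first result is that of Martikainen and Orponen [13] and Chang and Tolsa [4]. They convert $L^2$ bounds on projections into bounds on a conical energy, and then into approximation by Lipschitz graphs. We use the energy identity of [4]. A bound of constant size on the projections cannot give our conclusion, since a single Perron tree satisfies one.

### 1.3 Notation

We write $\mathbb T=\mathbb R/\mathbb Z$ and $r_j=2^{-j}$. On $\mathbb R^2$, $|\cdot|$ is the maximum norm and $B(p,r)$ is the corresponding ball. The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and $C$ involve absolute constants in §2. In §3.3 they may also depend on $\tau,\lambda,\varepsilon$. We write $\mu(g)=\int g\,d\mu$. We fix a smooth even function $\varphi\ge0$, supported in $[-1,1]$, whose integer translates sum to one.

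### 1.4 Organization

The projection inequality is proved in §2, whose notation is independent of (1) and (2). In §3 we describe the phantom, construct the plans, and derive the results on planning. We conclude in §4.

## 2 Concentration of Dose Outside the Tumor

Let $\nu=f\,da\,db$ be a probability measure on $\mathbb T\times\mathbb R$ with $0\le f\le N$, where $N\ge2$. The point $p=(a,b)$ represents the line $u=a+bt$. The dose at depth $t$ is the projection
$$D(t,u)=\int f(u-tb,b)\,db.$$
Throughout this section we assume, for some $\eta>0$, that

$$\int_{-1}^1\int_{\mathbb T}(D-1)^2\,du\,dt\le\eta^2.\tag{3}$$

We study the dose at depths in $I=\{t:1\le|t|\le3\}$.

The idea is as follows. At scales where the mass of $\nu$ per unit length is much larger than $\eta^2$, the measure is usually close to a straight line in the $(a,b)$-plane. A line of slope $s$ represents beams that focus at depth $-1/s$. We show that, as the scale varies, these focal depths cover only a small part of $I$. Each remaining scale contributes about $\eta^2$ to the dose.

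For $\eta=0$, the Fourier transform of $\nu$ vanishes in a double cone, as for the RP-measures of Rudin [17]. The rigidity we prove was suggested by an analogy with Peller's theorem on operator Lipschitz functions [15]. Neither theory is used below.

### 2.1 Two consequences of a uniform dose

We extend $\nu$ periodically to $\mathbb R^2$. The symbol $\mathbb E$ denotes integration in $p$ against $\nu$ over one period, and $\mathbb E[F;S]=\mathbb E[F\mathbf 1_S]$. By periodicity, the two variables in $\mathbb E\int F(p,p')\,d\nu(p')$ may be exchanged. All selections are made measurably and periodically. Scale indices $j$ are nonnegative.

Put $\omega(q)=(1+|q|)^{-3/2}$ and define the density
$$\Theta(p,r)=\frac1r\int\omega\Big(\frac{p'-p}r\Big)d\nu(p').$$
Periodicity and $f\le N$ give $\Theta(p,1)\le C_0$ and $\Theta(p,r)\lesssim Nr^{1/2}$. From the definition,

$$\Theta(p',r')\le(1+|p-p'|/r)^{3/2}\max\{r/r',r'/r\}\,\Theta(p,r),\tag{4}$$

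$$\Theta(p,r)\le\frac1r\int_{B(p,R)}\omega\Big(\frac{p'-p}r\Big)d\nu(p')+3(r/R)^{1/2}\,\Theta(p,R)\qquad(r\le R).\tag{5}$$

Let $\rho_\theta(p)$ be the largest $r_j$ with $\Theta(p,r_j)\le\theta$. Define
$$K(a,b)=\frac{(|b|-|a|)_+}{b^2},\qquad K_\theta(p)=\int K(p'-p)\min\Big\{1,\frac{\rho_\theta(p)}{|p'-p|}\Big\}^{1/2}d\nu(p').$$
On the cone $\mathcal C=\{|a|\le|b|/2\}$ we have $K(q)\ge1/(2|q|)$.

**Lemma 2.1.** *Let $\theta\ge\eta^2$.*

*(i) $\mathbb EK_\theta\lesssim\theta$.*

*(ii) For $\Lambda\ge1$, the points $p$ with $\Theta(p,r_j)>\Lambda\theta$ for some $r_j\le\rho_\theta(p)$ have measure $O(1/\Lambda)$ per period.*

*Proof.* The substitution $p'=p+y(-t,1)$ gives

$$\mathbb E\int K(p'-p)\,d\nu(p')=\int_{-1}^1(1-|t|)\int_{\mathbb T}D^2\,du\,dt.\tag{6}$$

This energy is at least $1$ for every probability density. For $\nu$ it is at most $1+\eta^2$.

We compare $\nu$ with the law of $p+\rho_\theta(p)Z$, where $p\sim\nu$ and $Z$ is independent and uniform in $[-1,1]^2$. For two points, put $d=|p-p'|$ and $R=\max\{\rho_\theta(p),\rho_\theta(p')\}$. We have $K(q)\le|q|^{-1}$ and $|\nabla K(q)|\lesssim|q|^{-2}$. So the mean of $K$ over the two perturbations is at most
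$$K(p'-p)\mathbf 1_{d>4R}+CR^{-1}\omega((p'-p)/R).$$
The second term integrates to $O(\theta)$, since $R$ is the stopping radius of one of the two points. The perturbed energy is at least $1$, so the pairs with $d>4R$ contribute at least $1-O(\theta)$ to (6). The other pairs therefore contribute at most $\eta^2+O(\theta)$. The part of $K_\theta(p)$ with $d>\rho_\theta(p)$ is $O(\Theta(p,\rho_\theta(p)))=O(\theta)$. This proves (i).

For (ii), we may take $\Lambda$ large. By (5), summed over dyadic annuli, each point in question is the center of a ball $B$ of radius $r\le\rho_\theta(p)$ with $\nu(B)\gtrsim\Lambda\theta r$. For $|t|\le1$, the projection of $B$ has length at most $4r$. The planar version of (6) and Cauchy–Schwarz give
$$\iint_{B\times B}K(p''-p')\,d\nu\,d\nu\ge\frac{\nu(B)^2}{4r}.$$
By (4), $\rho_{3\theta}\ge\rho_\theta(p)\ge r$ on $B$. Hence $\Lambda\theta\,\nu(B)\lesssim\int_BK_{3\theta}\,d\nu$. The Besicovitch covering theorem provides a subcover of bounded overlap, and (i) finishes the proof. □

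Given $\theta>0$, define rescaled measures by
$$\mu_{p,j}(S)=\frac{\nu(p+r_jS)}{\theta r_j}.$$
For $P\ge1$, a *$P$-test function* has the form $\Phi(a,b)=\int G(t,a+tb)\,dt$. Here $G$ is supported in $[-\frac14,\frac14]\times[-P,P]$, satisfies $\|G\|_{C^{10}}\le P$, and has $\int G(t,u)\,du=0$ for every $t$.

**Lemma 2.2.** *There are functions $e_j\ge0$ with*
$$\sum_j\mathbb E[e_j^2;\ \Theta(p,r_j)\le200\theta]\lesssim\eta^2/\theta$$
*such that every $P$-test function satisfies*
$$|\Phi(q)|\lesssim P^C(1+|q|)^{-2},\qquad|\mu_{p,j}(\Phi)|\lesssim P^Ce_j(p).$$

*Proof.* For $i\in\mathbb Z$, let $f_i$ be the part of $f$ with frequencies $(k,\zeta)$ satisfying $|\zeta|\le|k|$ and $2^{i-1}\le|k|\le2^{i+1}$. The left side of (3) equals
$$\sum_{k\ne0}|k|^{-1}\int_{|\zeta|\le|k|}|\hat f(k,\zeta)|^2d\zeta,$$
so $\sum_ir_i\|f_i\|_2^2\lesssim\eta^2$.

We have $\hat\Phi(\xi,\zeta)=|\xi|^{-1}\hat G(\zeta/\xi,\xi)$, where $G$ is transformed in its second variable. Split $\Phi=\sum_{l\in\mathbb Z}\Phi_l$ smoothly according to $2^{l-1}\le|\xi|\le2^{l+1}$. Since $\hat G(t,0)=0$ and $G\in C^{10}$, the function $\hat\Phi_l(2^l\,\cdot)$ has $C^3$ norm $O(P^C2^{-l}\min\{2^l,2^{-3l}\})$. Thus
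$$|\Phi_l(q)|\lesssim P^C4^{-|l|}(1+2^l|q|)^{-3}.$$
Summing gives the pointwise bound. In $\mu_{p,j}(\Phi_l)$ we may replace $f$ by $f_{j+l}$, so we take
$$e_j(p)=\frac1{\theta r_j}\sum_l4^{-|l|}\int\Big(1+\frac{|p'-p|}{r_{j+l}}\Big)^{-3}|f_{j+l}(p')|\,dp'.$$

The set $\{\Theta(\cdot,r_j)\le200\theta\}$ has mass $O(\theta r_j)$ in each square of side $r_j$. By Cauchy–Schwarz, the squared $L^2(\nu)$ norm of the $l$-th term on this set is at most a constant times
$$\frac{16^{-|l|}}{(\theta r_j)^2}\,r_{j+l}^2\,\theta r_j\max\{1,4^{-l}\}\,\|f_{j+l}\|_2^2\le\frac{2^{-|l|}}\theta\,r_{j+l}\|f_{j+l}\|_2^2.$$
Sum over $j$ and apply Minkowski's inequality in $l$. □

We use the following test functions. Let $|s|\le3$, and let $h=b-sa$ denote the height above the line $b=sa$. For compactly supported $g$ and smooth $w$ supported in $[-\frac1{10},\frac1{10}]$, put

$$\Phi_g(a,b)=\int g(a+zh)\,w(z)\,dz.\tag{7}$$

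If $\int g=0$, the substitution $t=z/(1-sz)$ shows that $\Phi_g$ is a test function. If also $\int ag(a)\,da=0$, then $g$ has a compactly supported primitive $\tilde g$ of mean zero. In that case
$$h\Phi_g=-\int\tilde g(a+zh)\,w'(z)\,dz$$
is a test function too. In both cases $P$ is polynomial in the support radius of $g$ and the $C^{11}$ norms of $g$ and $w$.

### 2.2 Structure within one range of densities

Fix a sufficiently small power of two $\kappa$, and suppose that $\eta^2\le\kappa^A\theta$. The large absolute constant $A$ is chosen at the end of this subsection. Call $(p,j)$ *eligible* if

$$\Theta(p,r_j)\le200\theta\qquad\text{and}\qquad\mu_{p,j}(B(0,2\kappa^{-4}))\ge\kappa^2.\tag{8}$$

Define
$$\alpha_j(p)=\int_{\mathcal C}\min\{|q|,1\}\,\omega(q)\,d\mu_{p,j}(q),\qquad\beta_j(p)=\int\frac{\alpha_j(p+r_jq)}{(1+|q|)^5}\,d\mu_{p,j}(q),$$
and $\Gamma_j=\alpha_j+\beta_j+e_j^2+r_j$. We claim that

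$$\sum_j\mathbb E[\Gamma_j;\text{ eligible}]\lesssim1.\tag{9}$$

Summing the kernel of $\alpha_j$ over $r_j\le\rho_{\Lambda\theta}(p)$ gives $O(K_{\Lambda\theta}(p)/\theta)$. By Lemma 2.1,
$$\sum_j\mathbb E[\alpha_j;\ \Theta(p,r_j)\le\Lambda\theta]\lesssim\Lambda\qquad(\Lambda\ge1).$$
In $\beta_j$, consider $p'=p+r_jq$ with $2^k\le1+|q|<2^{k+1}$. By (4), $\Theta(p',r_j)\lesssim2^{3k/2}\theta$, and hence $\nu(B(p',2^{k+1}r_j))\lesssim2^{3k}\theta r_j$. After exchanging $p$ and $p'$, these points contribute $O(2^{-5k}2^{3k}2^{3k/2})$ to (9). This is summable in $k$. Lemma 2.2 bounds the term $e_j^2$.

**Lemma 2.3.** *There is an absolute integer $A_1\ge2$ with the following property. Suppose $(p,j)$ is eligible and $\epsilon:=\Gamma_j(p)^{1/A_1}\le\kappa^{400}$. Then there are $|s|\le3$ and $\kappa^7\le c\lesssim1$ such that*

$$\Big|\mu_{p,j}(F)-c\int F(a,sa)\,da\Big|\le\epsilon\tag{10}$$

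*for every $1$-Lipschitz $F$ supported in $B(0,1/\epsilon)$ with $|F|\le1$.*

*Proof.* Write $\mu=\mu_{p,j}$. Call a quantity negligible if it is $O(\epsilon^{-C}\Gamma_j^{1/2})$ with $C$ independent of $A_1$. We choose $A_1$ so large that the negligible quantities below are $O(\epsilon^{100})$.

Put $\Delta=\epsilon^5$, $\Omega=\{|b|\le2|a|+\Delta\}$ and $\mu'=\mu|_\Omega$. Then $\int_{\Omega^c}\omega\,d\mu\le\alpha_j/\Delta$ is negligible. Let $g_i(a)=\varphi(a/\Delta-i)$ for $|i\Delta|\le2/\epsilon$.

Use (7) with $s=0$ and with $w$ a rescaled smooth probability density supported in $[-\epsilon^{200},\epsilon^{200}]$. Apply Lemma 2.2 to $\Phi_g$ for $g=g_i-g_0$, and to $b\Phi_g$ for $g=g_i-g_0-i(g_1-g_0)$. Their integrals over $\mathbb R^2$ and over $\Omega^c$ are negligible. On $\Omega$ they differ from $g$ and $bg$ by $O(\epsilon^{150})$, and only within $B(0,7/\epsilon)$, which has mass $O(\epsilon^{-3/2})$. Consequently
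$$\mu'(g_i)=c\Delta+O(\epsilon^{100}),\qquad\mu'(bg_i)=c_0+c_1i+O(\epsilon^{100})$$
for some $c,c_0,c_1$. Summing the first relation and using (8) gives $\kappa^7\le c\lesssim1$.

The mean height $\bar b_i=\mu'(bg_i)/\mu'(g_i)$ therefore equals $b_0+si\Delta+O(\epsilon^{80})$ for some $b_0$ and $s$. Since $|\bar b_i|\le2|i\Delta|+3\Delta$, we have $|b_0|\le4\Delta$ and $|s|\le3$.

If two points in the support of $g_i\mu'$ differ in height by more than $4\Delta$, their difference lies in $\mathcal C$. Such pairs have negligible product measure, by the definition of $\beta_j$. Thus
$$\mu'(g_i|b-\bar b_i|)\lesssim\Delta\,\mu'(g_i).$$
So $g_i\mu'$ lies at mean distance $O(\Delta)$ from $(i\Delta,si\Delta)$. Summing over $i$ gives (10) with error $O(\Delta/\epsilon)$. □

Call the pairs in Lemma 2.3 *flat*, and attach to each its $\epsilon,c,s$ and $h=b-sa$. By (10),

$$\mu_{p,j}(B(q,R))\asymp cR\qquad\text{if }h(q)=0,\quad|q|\le\epsilon^{-1/2},\quad\epsilon^{1/3}\le R\le\epsilon^{-1/3}.\tag{11}$$

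Put $m=4(A_1+1)$ and $W=\{|a|\le10^3+|h|/10\}$. We measure the mass off the line by
$$Y_j(p)=r_j+\frac1c\int_W\min\{|h|^m,|h|^{-2}\}\,d\mu_{p,j}.$$
It is essential that the next bound does not depend on $\kappa$.

**Lemma 2.4.** $\sum_j\mathbb E[Y_j;\text{ flat}]\lesssim1$.

*Proof.* Put $\sigma=\kappa^{20}$ and split $W$ according to $|h|$.

The part with $|h|\ge1/\sigma$ lies in $\mathcal C$ and has $|q|\asymp|h|$. It contributes $O(\kappa^{-7}\sigma^{1/2}\alpha_j)$. The part with $|h|\le\epsilon^{1/4}$ contributes $O(\kappa^{-7}\epsilon^{m/4})$. Both are $O(\Gamma_j)$.

For any other $q=(a,b)\in W$, consider the ball of radius $|h|/10$ about $(a,sa)$. It lies in $q+\mathcal C$ and has mass $\asymp c|h|$ by (11). If $|h|\le\sigma$, this gives $\alpha_j(p+r_jq)\gtrsim ch^2$. Such points contribute $O(c^{-2}\sigma^{m-2}\beta_j)=O(\Gamma_j)$. By (9), only the range $\sigma<|h|<1/\sigma$ remains.

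Let $d$ be a power of two. Say that $p'$ is *stray at distance $d$* if, for some flat $(p,j)$, the point $q=(p'-p)/r_j$ lies in this remaining part of $W$ and $d\le r_j|h(q)|<2d$.

Fix $p',j,d$. All such $p$ lie within $O(r_j+d)$ of $p'$. Apply (11) at one whose $c$ is at most twice the infimum. It shows that the integral of $(c\theta r_j)^{-1}$ over these $p$ is $O(1+d/r_j)$. Also
$$\sum_j(1+d/r_j)\min\{(d/r_j)^m,(r_j/d)^2\}\lesssim1.$$
By Fubini's theorem, it suffices to show that the expected number of stray distances of a point is $O(1)$.

Suppose $p'$ is stray at distance $d$. The ball considered above gives

$$\nu\{p''\in p'+\mathcal C:\ d/2\le|p''-p'|\le3d\}\gtrsim\kappa^7\theta d.\tag{12}$$

The ball $B(q,|h|/5)$ misses the line $h=0$, so (10) gives

$$\nu(B(p',d/10))\lesssim\epsilon\sigma^{-2}\theta d\le\kappa^{360}\theta d.\tag{13}$$

Let $d$ be the largest stray distance of $p'$, and put $r'=\kappa^{200}d\le1$ and $\theta'=\kappa^7\theta$. By (4), $\Theta(p',d/10)\lesssim\sigma^{-3}\theta$. Then (5) and (13) give $\Theta(p',r')\le\theta'$. Hence $\rho_{\theta'}(p')\ge r'$.

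Comparing (12) at a stray distance $d'<d/30$ with (13) shows that $3d'\le r'$. By (12), each such $d'$ contributes $\gtrsim\theta'$ to $K_{\theta'}(p')$, and these contributions have bounded overlap. The number of stray distances is thus $O(1+K_{\theta'}(p')/\theta')$. Lemma 2.1 applies because $\eta^2\le\theta'$. □

We next sharpen the approximating line, so that its error is linear in $Y_j$ and $e_j$. Put $X_j=Y_j+\kappa^{-7}e_j$ for flat pairs, and $X_j=\infty$ for the other eligible pairs.

**Lemma 2.5.** *Let $(p,j)$ be flat, and let $\mu^\circ$ be the restriction of $\mu_{p,j}$ to the strip $|h|\le1$. There are $c^\circ\asymp c$ and an affine function $L$, with coefficients within $\epsilon^{1/2}$ of those of $a\mapsto sa$, such that*

$$\Big|\mu^\circ(g)-c^\circ\!\int g\Big|+\big|\mu^\circ\big(g\cdot(b-L)\big)\big|\lesssim cX_j(p)\|g\|_{C^m}\tag{14}$$

*for all $g=g(a)$ supported in $[-10^3,10^3]$.*

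*Let $L_{p,j}$ describe this line in the original coordinates. If $(p',j')$ is also flat, $|j-j'|\le1$ and $|p-p'|\le300r_j$, then*

$$|L_{p,j}-L_{p',j'}|\lesssim\big(X_j(p)+X_{j'}(p')\big)r_j\tag{15}$$

*within distance $10^3r_j$ of the first coordinate of $p$.*

*Proof.* In (7), fix $w$ with integral one and vanishing moments of orders $1,\dots,m-1$. Suppose $\int g=0$. Taylor's formula for $|h|\le1$, and Lemma 2.2 for $|h|>1$, give
$$|\Phi_g-g\mathbf 1_{|h|\le1}|\lesssim\|g\|_{C^m}\min\{|h|^m,|h|^{-2}\}\mathbf 1_W.$$
Hence $|\mu^\circ(g)|\lesssim cX_j\|g\|_{C^m}$. If also $\int ag=0$, the same argument with $h\Phi_g$ gives the same bound for $\mu^\circ(hg)$.

Fix smooth $\chi_0,\chi_1$ supported in $[-1,1]$ whose moments of orders $0$ and $1$ are $(1,0)$ and $(0,1)$. Set
$$c^\circ=\mu^\circ(\chi_0),\qquad L(a)=sa+\frac{\mu^\circ(h\chi_0)+a\,\mu^\circ(h\chi_1)}{c^\circ}.$$
By (10), $c^\circ=c+O(\epsilon)$ and $\mu^\circ(h\chi_i)=O(\epsilon)$. Subtracting $(\int g)\chi_0$ from a general $g$ bounds the first term of (14). Subtracting also $(\int ag)\chi_1$ gives
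$$\mu^\circ(hg)=c^\circ\!\int g\cdot(L-sa)\,da+O(cX_j\|g\|_{C^m}).$$
The first bound, applied to $g\cdot(L-sa)$, now bounds the second term.

For (15), the two values of $c$ are comparable by (11). Work in the coordinates of $\mu_{p,j}$, and let $g$ be $\chi_0$ or $\chi_1$ translated to the position of $p'$. Over the support of $g$, each strip lies at height at most $10^4$ in the coordinates of the other. By the definition of $Y$, their symmetric difference there has mass $O(c(X_j(p)+X_{j'}(p')))$.

We may therefore subtract the second estimates in (14) for the two pairs, and then apply the first estimate. With $L'$ denoting the second line, this gives
$$\Big|\int g\cdot(L-L')\Big|\lesssim X_j(p)+X_{j'}(p').$$
The two choices of $g$ control both coefficients of $L-L'$. □

Suppose now that each $p$ is assigned a possibly empty interval $J(p)$ of scale indices such that

$$\kappa\theta\le\Theta(p,r_j)\le\theta\qquad(j\in J(p)).\tag{16}$$

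Only finitely many indices occur, since $\Theta(p,r)\lesssim Nr^{1/2}$. Call $(p,j)$ *active* if $j\in J(p)$ is not among the first $4\log_2(1/\kappa)$ elements of $J(p)$. Then $r_j\le\kappa^4$. By (4), and (5) with $R=\kappa^{-4}r_j$, every point within $30r_j$ of $p$ is eligible at level $j$.

For $0<\delta\le\kappa$, call an active pair *calm* if $X_j(p)\le\delta$. Let $S_j(p)$ be the slope of $L_{p,j}$, and put
$$\mathcal S(\delta)=\sum_j\mathbb E[\min\{X_j,\delta\}^2;\text{ eligible}].$$

The next lemma is in the spirit of the corona decompositions of David and Semmes [6]. Its proof counts jumps by comparison with a martingale, as in [10], and uses a random dyadic grid, as in [14].

**Lemma 2.6.** *The set $\{S_j(p):(p,j)\text{ calm}\}$ can be covered by $n(p)$ intervals of length $\delta$, where $\mathbb En\lesssim1+\mathcal S(\delta)/\delta^2$.*

*Proof.* We write the increments of the slope as functions of mean zero plus quadratic errors. Put $\mathcal S=\mathcal S(\delta)$.

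*Step 1: reference lines.* Let $\mathcal Q_j$ consist of the points of $r_j\mathbb Z^2$ within $10r_j$ of a point that is calm at level $j$. For $Q\in\mathcal Q_j$, choose $p_Q\in B(Q,20r_j)$ with
$$X_Q:=X_j(p_Q)\le2\inf_{B(Q,20r_j)}X_j\le2\delta,$$
and put $L_Q=L_{p_Q,j}$. By (11) at the calm point, $\nu(B(Q,10^3r_j))\lesssim\nu(B(Q,20r_j))$.

Let $\xi_j(p)$ be the largest $X_Q$ over $Q\in\mathcal Q_j\cup\mathcal Q_{j+1}$ within $400r_j$ of $p$, or zero if there is no such $Q$. The two preceding bounds imply
$$\sum_j\mathbb E\xi_j^2\lesssim\mathcal S.$$

*Step 2: functions of mean zero.* Let $\varphi_Q$ be the tensor product partition of unity built from $\varphi$ at the scale of $Q$. For $Q\in\mathcal Q_j$ and $Q'\in\mathcal Q_{j+1}$, define
$$G_{QQ'}(a)=(\varphi_Q\varphi_{Q'})(a,L_Q(a))\cdot(L_{Q'}-L_Q)(a).$$
This vanishes unless $|Q-Q'|\le2r_j$, and we keep only these pairs. By (15), after rescaling $a$ by $r_j$, the function $G'_{QQ'}$ has $C^m$ norm $O(X_Q+X_{Q'})$.

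Let $\psi_Q(b)$ be a smooth cutoff equal to one within $100r_j$ of the height of $Q$ and zero beyond $200r_j$. Over the support of $G_{QQ'}$, it equals one on the strip of $p_Q$. Since $\int G'_{QQ'}=0$, (14) and the definition of $Y_j$ give
$$\Big|\int G'_{QQ'}(a)\,\psi_Q(b)\,d\nu\Big|\lesssim(X_Q+X_{Q'})^2\,\nu(B(Q,21r_j)).$$

Subtract from this integrand $O((X_Q+X_{Q'})^2)$ times a nonnegative bump that equals one on $B(Q,21r_j)$. We obtain a function $u_{QQ'}$ of $\nu$-mean zero supported in $B(Q,200r_j)$. The sum $u_j=\sum_{Q,Q'}u_{QQ'}$ has bounded overlap, and its terms satisfy
$$|u_{QQ'}|+r_j|\nabla u_{QQ'}|\lesssim X_Q+X_{Q'}.$$

*Step 3: increments.* For calm $(p,j)$ with $p=(a_0,b_0)$, define near $a_0$
$$H_j(a)=\sum_{Q\in\mathcal Q_j}\varphi_Q(a,L_{p,j}(a))\,L_Q(a),\qquad T_j(p)=H_j'(a_0).$$
The weights sum to one, so (15) gives $|T_j-S_j|\lesssim\delta$. If $(p,j+1)$ is also calm, then
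$$H_{j+1}-H_j=\sum_{Q,Q'}\varphi_Q(a,L_{p,j}(a))\,\varphi_{Q'}(a,L_{p,j+1}(a))\,(L_{Q'}-L_Q),$$
where we may sum over all $Q,Q'$ within $5r_j$ of $p$.

Replace both lines inside the cutoffs by $L_Q$. The terms become $G_{QQ'}$. By (15), the derivative at $a_0$ changes by $O(\zeta_j)$, where
$$\zeta_j=\xi_j(p)^2+X_j(p)^2+X_{j+1}(p)^2.$$

Conversely, suppose $G'_{QQ'}(a_0)\psi_Q(b_0)\ne0$. Then $|p_Q-p|\le220r_j$, so $L_Q$ passes within $r_j/2$ of $p$ by (15). Hence $Q$ and $Q'$ lie within $2r_j$ of $p$, and this term already occurs in the sum. Also $\psi_Q(b_0)=1$ for every term of the sum. It follows that

$$T_{j+1}(p)-T_j(p)=u_j(p)+O(\zeta_j).\tag{17}$$

Set $\zeta_j=0$ unless both pairs are calm. Then $\sum_j\mathbb E\zeta_j\lesssim\mathcal S$.

*Step 4: a martingale.* Translate all the dyadic grids by one uniformly random vector in $[0,1]^2$. Let $\mathbb E_i$ be conditional expectation, under $\nu$, with respect to the squares of side $r_i$. Norms are taken in $L^2$ of both $p$ and the translation.

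For $i>j$, the Lipschitz bound gives $\|u_j-\mathbb E_iu_j\|\lesssim2^{j-i}\|\xi_j\|$. For $i\le j$, we have $\mathbb E_iu_{QQ'}=0$ unless a grid line meets $B(Q,200r_j)$. This has probability $O(2^{i-j})$, so $\|\mathbb E_iu_j\|\lesssim2^{(i-j)/2}\|\xi_j\|$.

Put $U_i=\sum_{j<i}u_j$ and $M_i=\mathbb E_i\sum_ju_j$. Young's convolution inequality gives $\sum_i\|U_i-M_i\|^2\lesssim\mathcal S$. Since $U_{i+1}-U_i=u_i$, also $\sum_i\|M_{i+1}-M_i\|^2\lesssim\mathcal S$. Fix a translation for which both bounds hold.

Stop the martingale $M_i$ whenever it has moved by more than $\delta$ since the previous stop. By orthogonality of its increments, the expected number of stops is $O(\mathcal S/\delta^2)$.

Now cut the active indices of $p$ into blocks. Cut at every stop, and whenever the running sum of the $\zeta_j$ passes a multiple of $\delta$. Make a separate block of each index that is not calm or has $|U_j-M_j|>\delta$. The expected number of blocks is $O(1+\mathcal S/\delta^2)$. By (17), $S_j$ varies by $O(\delta)$ within each calm block. □

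The dose along the line $p=(a,b)$ is $D(t,a+bt)=\int f(p+y(-t,1))\,dy$. Let $d_{p,j}(t)$ be the part of this integral with $r_{j+1}<|y|\le r_j$. For measurable $F\subset I$, a change of variables gives

$$\int_Fd_{p,j}\,dt\le2\theta\,\mu_{p,j}\{y(-t,1):\tfrac12<|y|\le1,\ t\in F\}\lesssim\Theta(p,r_j).\tag{18}$$

**Proposition 2.7.** *There is an absolute constant $A\ge1$ with the following property. Let $\kappa$ be a sufficiently small power of two, let $\eta^2\le\kappa^A\theta$, and let the intervals $J(p)$ satisfy (16). Then there are sets $Z(p)\subset I$ with*
$$\mathbb E|Z(p)|\lesssim\frac1{\log(1/\kappa)},\qquad\mathbb E\sum_{j\in J(p)}\int_{I\setminus Z(p)}d_{p,j}\,dt\lesssim\kappa^{-A}\theta.$$

*Proof.* Put $A_2=400A_1$. By (9), the expected number of eligible indices that are not flat is $O(\kappa^{-A_2})$. With Lemma 2.2, this gives
$$\frac{\mathcal S(\delta)}\delta\lesssim\delta\kappa^{-A_2}+\frac{\kappa^{A-14}}\delta+\sum_j\mathbb E\big[\min\{\delta,Y_j^2/\delta\};\text{ flat}\big].$$

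For any $Y>0$, the sum of $\min\{\delta,Y^2/\delta\}$ over all powers of two $\delta$ is $O(Y)$. Average over those in $[\kappa^{A_2+2},\kappa^{A_2+1}]$ and apply Lemma 2.4. If $A\ge A_2+17$, one of them satisfies
$$\mathcal S(\delta)/\delta\lesssim1/\log(1/\kappa).$$
For this $\delta$, set
$$Z(p)=\{t\in I:\ |1+tS_j(p)|\le\delta\text{ for some calm }(p,j)\}.$$
The map $t\mapsto-1/t$ is bi-Lipschitz on $I$, so Lemma 2.6 gives the first bound.

Suppose $(p,j)$ is calm and $\epsilon^{1/2}\le\delta/6$. For $t\in I\setminus Z(p)$, the points in (18) have $|a|\le3$ and $|h|=|y||1+st|\in[\delta/4,10]$. Their mass is $O(\delta^{-m}Y_j)$. By Lemma 2.4, these indices contribute $O(\delta^{-m}\theta)$ in total.

Every other index of $J(p)$ contributes $O(\theta)$. By (9) and the bound on $\mathcal S(\delta)$, their expected number is
$$O\big(\log(1/\kappa)+\delta^{-1}+\delta^{-2A_1}\big).$$
Thus $A=m(A_2+2)$ suffices. □

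### 2.3 Summation over the densities

We now apply Proposition 2.7 to successive ranges of densities between $1$ and $\eta^2$.

**Theorem 2.8.** *Let $\nu$ be a probability measure on $\mathbb T\times\mathbb R$ with density at most $N$, where $N\ge2$, and suppose that (3) holds. For every $M\ge2$,*
$$\int_{1\le|t|\le3}\int_{\mathbb T}D\,\mathbf 1_{\{D>M(1+\eta^2\log N)\}}\,du\,dt\le\frac C{\log M},$$
*where $C$ is an absolute constant.*

*Proof.* The left side is the $\nu\times dt$ measure of the pairs $(p,t)$ for which $D(t,a+bt)$ exceeds the threshold. Let $L$ be a large integer, and put $x_*=\log_2(C_0/\eta^2)-4AL$. Starting from $x_0=0$, define, as long as $x_k\le x_*$,
$$\ell_k=L+\Big\lfloor\frac{\min\{x_k,\,x_*-x_k\}}{4A}\Big\rfloor,\qquad x_{k+1}=x_k+\ell_k.$$
Let $\bar k$ be the first index with $x_{\bar k}>x_*$.

If $\ell_k\in[2^iL,2^{i+1}L)$, then $x_k$ is within $O(2^iL)$ of $0$ or $x_*$. There are only $O(1)$ such $k$ for each $i$. Hence
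$$\sum_{k<\bar k}1/\ell_k\lesssim1/L.$$

Put $\theta_k=C_02^{-x_k}$ and
$$J_k(p)=\{j:\ \rho_{\theta_{k+1}}(p)<r_j\le\rho_{\theta_k}(p)\}.$$
Note that $\rho_{\theta_0}=1$. For $k<\bar k$, the definition of $\ell_k$ gives
$$\eta^2\le2^{-2A\ell_k}\theta_k,\qquad2^{3A\ell_k}\theta_k\lesssim2^{3AL-x_k/4}.$$

By Lemma 2.1(ii), outside a set of $p$ of measure $O(2^{-\ell_k})$ we have
$$2^{-\ell_k}\theta_k\le\Theta(p,r_j)\le2^{\ell_k}\theta_k\qquad(j\in J_k(p)).$$
Discard the exceptional points, and apply Proposition 2.7 with $\theta=2^{\ell_k}\theta_k$ and $\kappa=4^{-\ell_k}$. Summed over $k$, the discarded pairs $(p,t)$ have measure $O(1/L)$. Over the other pairs, the dose from all these scales has integral $O(2^{3AL})$.

The remaining scales satisfy $r_j\le\rho_{\theta_*}(p)$, where $\theta_*=2^{4AL}\eta^2$. By Lemma 2.1(ii), they have $\Theta(p,r_j)\le2^L\theta_*$ outside a set of measure $O(2^{-L})$. By (18), those with $r_j\ge1/N$ contribute $O(2^L\theta_*\log N)$ to the integral. This step is Córdoba's argument.

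The range $|y|\le1/N$ contributes $O(1)$ because $f\le N$. The range $|y|>1$ contributes at most the $\nu$-integral of $|b'-b|^{-1}$ over
$$\{(a',b'):\ |b'-b|>1,\ |a'-a|\le3|b'-b|\},$$
which is $O(1)$ by periodicity.

Markov's inequality now gives $D(t,a+bt)\le2^{(4A+2)L}(1+\eta^2\log N)$ outside a set of measure $O(1/L)$. For large $M$, take $L=\lfloor\log_2M/(4A+2)\rfloor$. For bounded $M$ the statement is trivial. □

## 3 Consequences for Treatment Planning

### 3.1 Problem description

The phantom has lateral coordinate $u\in\mathbb T$ and depth $t\in[-3,3]$. The tumor occupies $|t|\le1$, and the organs at risk occupy $2\le|t|\le3$. For an integer $N\ge4$, the voxels are grid squares of side $N^{-3}$, fine enough to resolve the beamlets. Since $|\mathcal T|=|\mathcal H|$, problem (1) is problem (18) of [1] divided by $|\mathcal T|$.

A beamlet is a pair $B=(a,b)$ with $a\in N^{-1}\mathbb Z/\mathbb Z$ and $b\in N^{-1}\mathbb Z\cap[-1,1]$. Its dose in the voxel centered at $(t,u)$ is
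$$d_{vB}=\big(1-N\operatorname{dist}_{\mathbb T}(u,a+bt)\big)_+.$$
We assume that $0\le\tau<1$ and that $\bar y$ exceeds a suitable absolute constant. The lower bounds hold for all $\mathbf y\ge0$.

The profiles of the $N$ beamlets in one direction sum to one. Giving them unit intensity defines the *uniform plan*, with $x_v\equiv1$. For any plan, every row of voxels has the same mean dose $\bar x=N^{-1}\sum_By_B$.

### 3.2 Plans built from Perron trees

We use a digit form of the Perron tree (compare [11]), weighted so that its lines stay separated in the tumor.

**Proposition 3.1.** *For every integer $k\ge1$ there is a plan with $E\le C/k$ that irradiates at most a fraction $Ck/\log N$ of $\mathcal H$. The constant $C$ is absolute.*

*Proof.* Choose $n$ with $4^n\le N<4^{n+1}$. For $1\le j\le n$, put $t_j=2+j/n$ and $t_{n+j}=-t_j$. Define $\ell_j(t)=c_j(1-t/t_j)$, where
$$c_1=1,\qquad c_{j+1}=c_j\min_{|t|\le1}\frac{1-t/t_j}{1-t/t_{j+1}}.$$
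Each minimum is at most one. It is at least $1/3$ for $j=n$, and at least $1-1/(2n)$ otherwise. Thus, on the tumor,
$$3/2\ge\ell_1\ge\dots\ge\ell_{2n}\ge1/24.$$

Consider the $4^n$ lines
$$u_z(t)=\sum_{j=1}^{2n}z_j2^{-j}\ell_j(t),\qquad z\in\{0,1\}^{2n}.$$
Their slopes are at most $1/2$ in absolute value. If $z$ and $z'$ first differ at $j$, then on the tumor
$$|u_z-u_{z'}|\ge2^{-j}\ell_j-\sum_{i>j}2^{-i}\ell_i\ge4^{-n}/24.$$
These positions lie in $[0,3/2]$, so reduction modulo one at most doubles the overlap.

Round each line to the nearest beamlet and give it intensity $N4^{-n}$. The resulting plan has $\bar x=1$. Its intensities and its tumor doses are $O(1)$.

The organ depths split into $2n$ intervals of length $1/n$, with outer endpoints $t_j$. For $t$ in the $j$-th interval, $|\ell_i(t)|\le(1+|i-j|)/n$ if $t_i$ and $t_j$ have the same sign, and $|\ell_i(t)|\le3$ otherwise. Group the lines by their first $j$ digits. The irradiated set at depth $t$ is then covered by $2^j$ intervals of length
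$$O\big(2^{-j}/n+2^{-n}\mathbf 1_{j\le n}+4^{-n}\big).$$
Averaging over $j$ gives an irradiated fraction $O(1/n)$.

Finally, average $k$ independent lateral translates of this plan by uniformly random multiples of $1/N$. Each tumor dose has mean one and variance $O(1/k)$, so some choice of translates has $E=O(1/k)$. Every choice irradiates a fraction $O(k/n)$ of $\mathcal H$. □

### 3.3 The optimal trade-off

Theorem 2.8 forces a fixed amount of excess dose to be delivered at moderate levels.

**Lemma 3.2.** *Let $N$ be sufficiently large in terms of $\tau$, and let $0\le\eta\le(1-\tau)/2$. There is a level $\Lambda\asymp1+\eta^2\log N$ such that every plan with $E\le\eta^2$ satisfies*

$$\frac1{|\mathcal H|}\sum_{v\in\mathcal H}(x_v-\tau)_+\mathbf 1_{x_v\le\Lambda}\ge\frac{1-\tau}4.\tag{19}$$

*Proof.* Cauchy–Schwarz gives $|\bar x-1|\le\eta$. Define
$$f(a,b)=\frac{N^3}{\bar x}\sum_By_B\big(1-N\operatorname{dist}_{\mathbb T}(a,a_B)\big)_+\mathbf 1_{[b_B,\,b_B+N^{-3}]}(b).$$
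This is a probability density bounded by $N^4$.

The dose of the plan, as a function of $(t,u)$, has Lipschitz constant $O(N^2)$. Hence $\bar xD=x_v+O(1/N)$ throughout each voxel $v$. So (3) holds with $\tilde\eta=C(\eta+1/N)$ in place of $\eta$.

Put $\Lambda=2M(1+\tilde\eta^2\log N^4)$. On a voxel with $x_v>\Lambda$, we have $D\ge x_v/2>\Lambda/2$. If $M$ is large in terms of $\tau$, Theorem 2.8 shows that these voxels contribute at most $(1-\tau)/4$ to the mean dose over $\mathcal H$. That mean is $\bar x\ge\tau+(1-\tau)/2$, and (19) follows. □

**Theorem 3.3.** *Fix $0\le\tau<1$. On the phantom of §3.1, for all sufficiently large $N$ and all $0\le\eta\le(1-\tau)/2$,*
$$\min\{V(\mathbf y):E(\mathbf y)\le\eta^2\}\asymp\frac1{1+\eta^2\log N},$$
*with constants depending only on $\tau$.*

*Proof.* The left side of (19) is at most $\Lambda V$, which gives the lower bound. For the upper bound, use the uniform plan if $\eta^2\log N\le1$. Otherwise apply Proposition 3.1 with $k=\lceil C/\eta^2\rceil$. □

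We finish by comparing the formulations of [1].

**Corollary 3.4.** *Fix $0\le\tau<1$ and $\lambda,\varepsilon>0$. On the phantom of §3.1, the following hold as $N\to\infty$.*

*(i) The CMP, its Direct-DC approximation, and its MPCC-DC approximation with fixed $\gamma>\lambda$ have optimal values of order $(\log N)^{-1/2}$. At every global minimizer of the CMP, both $E$ and $V$ have this order.*

*(ii) The worst ratio between the value of a local minimizer of the CMP and its optimal value has order $\sqrt{\log N}$. If $\tau+\varepsilon<1$, this order is attained at a local minimizer of the CMP that is also d-stationary for Direct-DC.*

*(iii) For any $\bar\lambda>0$, every minimizer of the one-sided quadratic benchmark $E+\bar\lambda|\mathcal H|^{-1}\sum_{v\in\mathcal H}(x_v-\tau)_+^2$ has $V=1$.*

*Proof.* (i) Proposition 3.1 with $k=\lceil\sqrt{\log N}\rceil$ gives the upper bounds, because $V_\varepsilon\le V$. For the lower bounds we may assume $E\le(1-\tau)^2/4$. Then (19) with $\eta^2=E$ gives
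$$V\ge V_\varepsilon\ge\frac{1-\tau}{4\max\{\varepsilon,\Lambda\}}\gtrsim\frac1{1+E\log N}.$$
Hence $E+\lambda V_\varepsilon\gtrsim(\log N)^{-1/2}$. At a global minimizer of the CMP, both $E$ and $V$ are $O((\log N)^{-1/2})$. The displayed inequality then forces both to have this order. The MPCC-DC problem is the case $\varepsilon=\lambda/\gamma$.

(ii) Scaling a plan down does not increase $V$. At a local minimizer $\mathbf y$, it therefore cannot locally decrease $E$. Convexity gives $E(\mathbf y)\le E(\mathbf 0)=1$, so every local minimizer has value at most $1+\lambda$.

The uniform plan has $E=0$, and $V=1$ in a neighborhood of it. It is thus a local minimizer with value $\lambda$. If $\tau+\varepsilon<1$, then also $V_\varepsilon=1$ nearby. The plan is then a local minimizer of Direct-DC, and hence d-stationary.

(iii) By Jensen's inequality, the objective is at least $(\bar x-1)^2+\bar\lambda(\bar x-\tau)_+^2$. This is uniquely minimized at $\bar x=(1+\bar\lambda\tau)/(1+\bar\lambda)>\tau$, and a multiple of the uniform plan attains the bound. Equality in Jensen's inequality forces $x_v=\bar x$ throughout $\mathcal H$. □

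*Remark 3.1.* The phantom is planar and periodic, has a margin around the tumor, and ignores attenuation and scatter. The constants produced by the proof are very large. The results describe the optimization model and are not clinical estimates.

## 4 Conclusions

On a layered phantom, we determined up to constants how far any method can reduce the number of overdosed voxels at a given tumor accuracy. Finer beamlets reduce this number by more than a constant factor only if the mean-square tumor error is allowed to be much larger than $1/\log N$. For fixed penalties, the lower bounds supplied by the continuous approximations of [1] have the correct order, while local minimality alone can lose a factor of order $\sqrt{\log N}$. We leave open the corresponding rates for organs that touch the tumor and for non-coplanar beams in three dimensions.

## References

[1] M. Ahn, H. Gangammanavar, and D. Troxell. Tractable continuous approximations for constraint selection via cardinality minimization. Preprint, version of August 25, 2023.

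[2] T. Bortfeld. The number of beams in IMRT – theoretical investigations and implications for single-arc IMRT. arXiv:0909.3332, 2009.

[3] A. Chang, R. Fraser, A. McDonald, M. Meyer, and K. Taylor. Prescribed projections for a general class of maps and efficient covering by variable plane curves. arXiv:2609.31602, 2026.

[4] A. Chang and X. Tolsa. Analytic capacity and projections. *Journal of the European Mathematical Society*, 22, 2020.

[5] A. Córdoba. The Kakeya maximal function and the spherical summation multipliers. *American Journal of Mathematics*, 99, 1977.

[6] G. David and S. Semmes. Singular integrals and rectifiable sets in $\mathbb R^n$. *Astérisque*, 193, 1991.

[7] R.O. Davies. On accessibility of plane sets and differentiation of functions of two real variables. *Proceedings of the Cambridge Philosophical Society*, 48, 1952.

[8] J.O. Deasy. Multiple local minima in radiotherapy optimization problems with dose-volume constraints. *Medical Physics*, 24, 1997.

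[9] K.J. Falconer. Sets with prescribed projections and Nikodym sets. *Proceedings of the London Mathematical Society*, 53, 1986.

[10] R.L. Jones, R. Kaufman, J.M. Rosenblatt, and M. Wierdl. Oscillation in ergodic theory. *Ergodic Theory and Dynamical Systems*, 18, 1998.

[11] U. Keich. On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbb R^2$. *Bulletin of the London Mathematical Society*, 31, 1999.

[12] K. Maass, M. Kim, and A. Aravkin. A nonconvex optimization approach to IMRT planning with dose-volume constraints. arXiv:1907.10712, 2019.

[13] H. Martikainen and T. Orponen. Characterising the big pieces of Lipschitz graphs property using projections. *Journal of the European Mathematical Society*, 20, 2018.

[14] F. Nazarov, S. Treil, and A. Volberg. The $Tb$-theorem on non-homogeneous spaces. *Acta Mathematica*, 190, 2003.

[15] V.V. Peller. Hankel operators in the perturbation theory of unitary and self-adjoint operators. *Functional Analysis and Its Applications*, 19, 1985.

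[16] O. Perron. Über einen Satz von Besicovitsch. *Mathematische Zeitschrift*, 28, 1928.

[17] W. Rudin. *Function Theory in Polydiscs*. Benjamin, 1969.
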